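\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\smallsection}[1]{\medskip\noindent\textbf{#1.~~~~}}

\title{Label Noise in Adversarial Training: A One-Variable Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dong, Liu and Shang that bounds from below the label noise of an adversarially augmented training set.
The proof follows one class probability along the segment from an input to its adversarial example, and then applies Hoeffding's inequality.
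It needs no total variation distance, coupling or auxiliary maximizer, and it gives the stated constants for $\ell_2$ and $\ell_\infty$ perturbations at once.
We also show that the distribution mismatch lemma behind the original proof is false as printed, and we give a short proof of a corrected version.
\end{abstract}

\section{Introduction}

In adversarial training~\citep{goodfellow,madry}, a perturbed input keeps the label of the input it came from. Dong, Liu and Shang~\citep{dls}, hereafter DLS, proposed that the resulting label errors explain robust overfitting~\citep{rice}. Their main result (DLS Theorem~4.3) concerns a training set $\mathcal D$ of size $N$ and quality $q(\mathcal D)$, perturbed with radius $\varepsilon$. It states that, with probability $1-\delta$, the fraction of wrong labels in the perturbed set $\mathcal D'$ satisfies
\begin{equation}\label{eq:main}
p_e(\mathcal D')\ \ge\ \frac{\varepsilon}{2}\,(1-q(\mathcal D))\,\frac{\sigma_m}{L}-\frac{\varepsilon^2}{4}\sigma_M-\sqrt{\frac1{2N}\log\frac2\delta}.
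\end{equation}
Here the true probability $f(\cdot)_y$ of the recorded label is $L$-Lipschitz near each input, and the eigenvalues of its Hessian lie between $\sigma_m>0$ and $\sigma_M$.

The original argument passes from label errors to a total variation (TV) distance, from that distance to a gradient norm, and from the gradient norm to the distance between the input and a point $x^*$ with $f(x^*)_y=1$. In this paper, we show that all three steps can be dropped. The key observation is that the hypotheses force
\[
\lambda:=\frac{\varepsilon\sigma_m}{2L}\le1,
\]
because a slope confined to $[-L,L]$ cannot grow at rate $\sigma_m$ over a length greater than $2L/\sigma_m$. The label inherited by an adversarial example $x'$ is wrong with probability $1-f(x')_y$, which is therefore at least $\lambda(1-f(x')_y)$. Taylor's formula shows that replacing $x'$ by $x$ in the last expression costs at most $\varepsilon^2\sigma_M/4$. Averaging over the training set gives~\eqref{eq:main}.

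The shorter route also closes a gap. The original argument uses the Hessian bound all the way to $x^*$, and it uses $\nabla f(x^*)_y=0$. A stationary maximum cannot have a positive definite Hessian, and the TV bound derived in this way (DLS Lemma~4.1) is in fact false. It becomes true when the curvature is negative up to $x^*$, and we treat that case as well.

Our contributions are thus: 1) a one-variable proof of~\eqref{eq:main} under its printed hypotheses, for a given training set whose perturbed inputs draw their true labels from the true label distribution; 2) an example showing that the mismatch lemma fails, and that~\eqref{eq:main} fails too if true and assigned labels may be coupled arbitrarily; 3) a short proof of a stronger bound, valid for every coupling, under the hypothesis that the original argument needs.

\section{Related Work}

\smallsection{Label noise and robust overfitting}
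The closest work is DLS~\citep{dls}. The statement and the model are theirs, and we keep their use of a second-order expansion and of Hoeffding's inequality~\citep{hoeffding}. We know of no other proof of~\eqref{eq:main}. The suggestion that one-hot labels are noisy in adversarial training also appears in~\citep{memorization}, and later methods soften the labels for this reason~\citep{adr,sglr}. The opposite direction, in which fitting noisy labels causes adversarial vulnerability, is studied in~\citep{sanyal,paleka}.

\smallsection{Curvature and Lipschitz constants}
It is well known in optimization that a Lipschitz, strongly convex function can only live on a domain of small diameter; see for instance~\citep[Lemma~31]{luo}. The inequality $\lambda\le1$ is an instance of this fact, and our contribution is to notice that it makes the mismatch argument unnecessary. For negative curvature we use the standard derivation of the Polyak--\L{}ojasiewicz inequality~\citep{polyak} from strong convexity~\citep[Appendix~B]{karimi}. Both facts are proved below where they are used.

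\section{Preliminaries}\label{sect:prelim}

\smallsection{Training set and perturbation}
Inputs lie in $\mathcal X\subset\mathbb R^d$ and labels in $[K]$. The true probabilistic classifier is $f(x)_j=P(Y=j\,|\,x)$. Perturbations are measured in a norm with $\|\cdot\|\le\|\cdot\|_2$. This includes $\ell_2$ and $\ell_\infty$, the two norms treated by DLS; for others see Remark~\ref{remark:norms}. Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $\mathcal B_\varepsilon(x)=\{z\in\mathcal X:\|z-x\|\le\varepsilon\}$.

We are given a correctly labeled training set $\mathcal D=\{(x_i,y_i)\}_{i\in[N]}$. As in DLS, the adversarial example of $(x,y)\in\mathcal D$ is
\begin{equation}\label{eq:attack}
x'=x-\varepsilon\,\frac{\nabla f(x)_y}{\|\nabla f(x)_y\|}.
\end{equation}
It is understood, there and here, that the gradient is nonzero and that the segment $[x,x']$ lies in $\mathcal X$.

\smallsection{Assigned and true labels}
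The augmented set $\mathcal D'=\{(x_i',\tilde y_i')\}_{i\in[N]}$ carries the inherited labels $\tilde y_i'=y_i$. Given $\mathcal D$, the true labels $y_i'$ of the perturbed inputs are drawn independently from their true label distributions $f(x_i')$. This is how DLS count wrong labels in the discussion of their Example~4.1. Other joint laws of the two labels are considered in Section~\ref{sect:coupled}.

\begin{definition}[Label noise and data quality~\citep{dls}]
\[
p_e(\mathcal D')=\frac1N\sum_{i\in[N]}\mathbf 1(\tilde y_i'\ne y_i'),
\qquad
q(\mathcal D)=\frac1N\sum_{i\in[N]}f(x_i)_{y_i}.
\]
\end{definition}

\smallsection{Regularity}
The hypothesis of DLS Theorem~4.3 is the following, with ``locally'' referring to the perturbation ball.

\begin{assumption}\label{assumption:regular}
For every $(x,y)\in\mathcal D$, the function $f(\cdot)_y$ is $L$-Lipschitz and twice differentiable on $\mathcal B_\varepsilon(x)$, and the eigenvalues of its Hessian there lie in $[\sigma_m,\sigma_M]$, where $\sigma_m>0$.
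\end{assumption}

\begin{remark}
This is necessarily a condition on the recorded labels, which is why we treat $\mathcal D$ as given. At an interior point $x$ it cannot hold for all labels $j$ with $f(x)_j>0$: the sum of these $f(\cdot)_j$ attains its maximum $1$ at $x$, so its Hessian is not positive definite.
\end{remark}

\smallsection{Concentration}
The only result we quote is Hoeffding's inequality~\citep{hoeffding}. If $E_1,\dots,E_N$ are independent and take values in $[0,1]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:hoeffding}
\frac1N\sum_iE_i\ \ge\ \frac1N\sum_i\mathbb E[E_i]-\sqrt{\frac1{2N}\log\frac1\delta}.
\end{equation}

\section{Label noise can be bounded without distribution mismatch}

In this section, we first state the main theorem and the one lemma behind it. We then examine what happens when the true label may be coupled with the assigned one. The proofs are in Appendix~\ref{sect:proofs}.

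\subsection{When true labels are drawn from the true classifier}\label{sect:main}

\smallsection{Each inherited label has a chance of being wrong}
The probability that $y$ is the wrong label for $x'$ is exactly $1-f(x')_y$, so we bound this number directly.

\begin{lemma}\label{lemma:error}
Under Assumption~\ref{assumption:regular}, every $(x,y)\in\mathcal D$ satisfies
\[
1-f(x')_y\ \ge\ \frac\varepsilon2\,(1-f(x)_y)\,\frac{\sigma_m}{L}-\frac{\varepsilon^2}{4}\sigma_M .
\]
\end{lemma}

\smallsection{These chances add up to label noise}
The average of $f(x)_y$ over the training set is the data quality, which leads to the main result.

\begin{theorem}[DLS Theorem 4.3]\label{theo:main}
Under Assumption~\ref{assumption:regular}, with probability at least $1-\delta$,
\[
p_e(\mathcal D')\ \ge\ \frac{\varepsilon}{2}\,(1-q(\mathcal D))\,\frac{\sigma_m}{L}-\frac{\varepsilon^2}{4}\sigma_M-\sqrt{\frac1{2N}\log\frac1\delta}.
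\]
In particular, \eqref{eq:main} holds.
\end{theorem}

No dimension factor appears for $\ell_\infty$ perturbations. In the original argument the Hessian term acquires such a factor, although the statement omits it. The proof of Theorem~\ref{theo:main} uses nothing from the next subsection.

\subsection{When true and assigned labels may be coupled}\label{sect:coupled}

The proof in DLS regards the assigned label as a random variable with law $f(x)$, and leaves its joint law with the true label unspecified. It then relies on DLS Lemma~4.1, which asserts that $\|f(x)-f(x')\|_{\mathrm{TV}}$ is at least the right-hand side of Lemma~\ref{lemma:error}.

\smallsection{Positive curvature does not force a mismatch}
The step~\eqref{eq:attack} can jump over a minimum and land at the height where it started.

\begin{example}[A perturbation that preserves the true label distribution]\label{example}
Let $\mathcal X=[-3,3]$, $0<\eta\le1/18$, and
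\[
f(z)_1=f(z)_2=\tfrac12-\eta(9-z^2),\qquad f(z)_3=2\eta(9-z^2).
\]
Take $x=1$, $y\in\{1,2\}$ and $\varepsilon=2$. Assumption~\ref{assumption:regular} holds with $L=6\eta$ and $\sigma_m=\sigma_M=2\eta$. We have $x'=-1$ and so $f(x')=f(x)$. Yet the asserted lower bound on their TV distance is
\[
\tfrac13\left(\tfrac12+8\eta\right)-2\eta\ >\ \tfrac16 .
\]
\end{example}

Thus DLS Lemma~4.1 is false. The example also shows that~\eqref{eq:main} cannot hold for every coupling. Take all $x_i=1$, draw the $y_i$ independently from $f(1)$, and let $\tilde y_i'=y_i$. If $y_i\in\{1,2\}$, set $y_i'=y_i$ with probability $1-16\eta$ and $y_i'=3$ otherwise. If $y_i=3$, then $x_i'=3$ and we draw $y_i'$ from $f(3)$. Conditionally on $x_i'$ alone, $y_i'$ has the correct law $f(x_i')$. However, with probability at least $1-32\eta N$, Assumption~\ref{assumption:regular} holds and $p_e(\mathcal D')=0$. For $\delta<1/2$, choosing $N$ large and then $\eta$ small violates~\eqref{eq:main}. So a sampling convention such as that of Section~\ref{sect:prelim} is needed for the printed theorem to be true.

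\smallsection{Negative curvature does force a mismatch}
The original argument uses a point $x^*$ with $f(x^*)_y=1$, and uses $\sigma_m$ as a lower bound on the \emph{singular values} of the Hessian up to that point. Suppose that $x^*$ is interior, and that the Hessian is continuous and obeys this bound on $[x,x']\cup[x,x^*]$. Its largest eigenvalue is then at most $-\sigma_m$ at the maximum $x^*$, and it cannot cross the interval $(-\sigma_m,\sigma_m)$. This reading therefore gives the following hypothesis in place of Assumption~\ref{assumption:regular}.

\begin{assumption}\label{assumption:concave}
For every $(x,y)\in\mathcal D$, the function $f(\cdot)_y$ is $L$-Lipschitz on $\mathcal B_\varepsilon(x)$, and there is a point $x^*$ with $f(x^*)_y=1$ such that $\nabla^2f(\cdot)_y\preceq-\sigma_mI$ on $[x,x']\cup[x,x^*]$, where $\sigma_m>0$.
\end{assumption}

\begin{lemma}\label{lemma:mismatch}
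Under Assumption~\ref{assumption:concave}, every $(x,y)\in\mathcal D$ satisfies
\[
f(x)_y-f(x')_y\ \ge\ 2\varepsilon\,(1-f(x)_y)\,\frac{\sigma_m}{L}.
\]
\end{lemma}

The left-hand side is at most $\|f(x)-f(x')\|_{\mathrm{TV}}$, so this corrects the mismatch lemma. It yields~\eqref{eq:main} for every coupling, with a leading term four times as large and no $\sigma_M$ term.

\begin{theorem}\label{theo:coupled}
Let Assumption~\ref{assumption:concave} hold. Given $\mathcal D$, let the pairs $(\tilde y_i',y_i')$ be independent, where $y_i'$ has law $f(x_i')$, and $\tilde y_i'$ either equals $y_i$ or has law $f(x_i)$. Whatever the joint law within each pair, with probability at least $1-\delta$,
\[
p_e(\mathcal D')\ \ge\ 2\varepsilon\,(1-q(\mathcal D))\,\frac{\sigma_m}{L}-\sqrt{\frac1{2N}\log\frac1\delta}.
\]
\end{theorem}

\section{Conclusion and Discussions}

The label noise bound of DLS follows from calculus on one segment and Hoeffding's inequality. The proof also shows what the bound measures. Under the printed hypothesis, its leading term is a fraction $\lambda\le1$ of the ambiguity $1-q(\mathcal D)$ already present in the clean data, and the perturbation need not change the true label distribution at all. The conclusion that the perturbation itself creates the noise is supplied by Theorem~\ref{theo:coupled}, where the class probability is concave up to its peak.

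\begin{thebibliography}{99}
\bibitem{dls} C.~Dong, L.~Liu and J.~Shang. Label noise in adversarial training: A novel perspective to study robust overfitting. \emph{NeurIPS}, 2022. arXiv:2110.03135.
\bibitem{memorization} Y.~Dong, K.~Xu, X.~Yang, T.~Pang, Z.~Deng, H.~Su and J.~Zhu. Exploring memorization in adversarial training. arXiv:2106.01606, 2021.
\bibitem{goodfellow} I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{karimi} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.
\bibitem{luo} H.~Luo, M.~Zhang and P.~Zhao. Adaptive bandit convex optimization with heterogeneous curvature. arXiv:2202.06150, 2022.
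\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{paleka} D.~Paleka and A.~Sanyal. A law of adversarial risk, interpolation, and label noise. arXiv:2207.03933, 2022.
\bibitem{polyak} B.~T. Polyak. Gradient methods for minimizing functionals (in Russian). \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3:643--653, 1963.
\bibitem{rice} L.~Rice, E.~Wong and J.~Z. Kolter. Overfitting in adversarially robust deep learning. \emph{ICML}, 2020.
\bibitem{sanyal} A.~Sanyal, P.~K. Dokania, V.~Kanade and P.~H.~S. Torr. How benign is benign overfitting? arXiv:2007.04028, 2020.
\bibitem{adr} Y.-Y.~Wu, H.-J.~Wang and S.-T.~Chen. Annealing self-distillation rectification improves adversarial training. arXiv:2305.12118, 2023.
\bibitem{sglr} D.~Yu, Z.~Li, L.~Wei, C.~Jin, Y.~Zhang and S.~Chan. Soften to defend: Towards adversarial robustness via self-guided label refinement. \emph{CVPR}, 2024. arXiv:2403.09101.
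\end{thebibliography}

\appendix
\section{Proofs}\label{sect:proofs}

\subsection{Proofs in Section~\ref{sect:main}}

\begin{proof}[Proof of Lemma~\ref{lemma:error}]
Let $h(t)=f(x+t(x'-x))_y$ for $t\in[0,1]$. Put $s=\|x'-x\|_2^2\ge\varepsilon^2$ and $\lambda=\varepsilon\sigma_m/(2L)$. By~\eqref{eq:attack} and Assumption~\ref{assumption:regular},
\[
h'(0)<0,\qquad |h'|\le L\varepsilon,\qquad \sigma_ms\le h''\le\sigma_Ms .
\]
First, $\sigma_m\varepsilon^2\le h'(1)-h'(0)\le2L\varepsilon$, so $\lambda\le1$.

Second, let $t_0$ minimize $h$; then $t_0>0$ because $h'(0)<0$. If $t_0<1$, then $h'(t_0)=0$, so $\sigma_ms(1-t_0)\le h'(1)\le L\varepsilon$. Taylor's formula at $t_0$ gives
\[
h(1)-h(0)\ \le\ h(1)-h(t_0)\ \le\ \frac{\sigma_M}{2}\,s(1-t_0)^2\ \le\ \frac{\sigma_M}{2}\cdot\frac{L\varepsilon}{\sigma_m}\ =\ \frac{\varepsilon^2\sigma_M}{4\lambda}.
\]
If $t_0=1$, the same bound holds because $h(1)\le h(0)$. Since $h(1)\le1$, we conclude that
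\[
1-h(1)\ \ge\ \lambda\,(1-h(1))\ \ge\ \lambda\,(1-h(0))-\frac{\varepsilon^2}{4}\sigma_M. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The errors $E_i=\mathbf 1(y_i'\ne y_i)$ are independent with means $1-f(x_i')_{y_i}$. By Lemma~\ref{lemma:error}, the average of these means is at least $\lambda(1-q(\mathcal D))-\varepsilon^2\sigma_M/4$. Now apply~\eqref{eq:hoeffding}.
\end{proof}

\begin{remark}[Other norms]\label{remark:norms}
The condition $\|\cdot\|\le\|\cdot\|_2$ was used only to obtain $\lambda\le1$. That step works along any segment $[x,x+u]\subset\mathcal X$ with $\|u\|=\varepsilon\le\|u\|_2$. A coordinate direction thus gives Theorem~\ref{theo:main} for $\ell_p$ with $1\le p<2$ as well, provided $\mathcal X$ contains that segment. Some normalization of the norm is unavoidable: multiplying both $\|\cdot\|$ and $\varepsilon$ by $C$ leaves $\mathcal D'$ unchanged, but multiplies the first two terms on the right of~\eqref{eq:main} by $C^2$.
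\end{remark}

\subsection{Proofs in Section~\ref{sect:coupled}}

\begin{proof}[Proof of Lemma~\ref{lemma:mismatch}]
Let $a=\nabla f(x)_y$ and $u=x^*-x$. By Taylor's formula and completing the square,
\[
1-f(x)_y\ \le\ a\cdot u-\frac{\sigma_m}{2}\|u\|_2^2\ \le\ \frac{\|a\|_2^2}{2\sigma_m}.
\]
By the Lipschitz condition and concavity on $[x,x']$,
\[
L\varepsilon\ \ge\ f(x)_y-f(x')_y\ \ge\ a\cdot(x-x')\ =\ \varepsilon\,\frac{\|a\|_2^2}{\|a\|}\ \ge\ \varepsilon\|a\|.
\]
Hence $\|a\|\le L$, and so $f(x)_y-f(x')_y\ge\varepsilon\|a\|_2^2/L\ge2\varepsilon\sigma_m(1-f(x)_y)/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:coupled}]
For any joint law of the $i$-th pair,
\[
P(\tilde y_i'\ne y_i')\ \ge\ P(\tilde y_i'=y_i)-P(y_i'=y_i)\ \ge\ f(x_i)_{y_i}-f(x_i')_{y_i}.
\]
Apply Lemma~\ref{lemma:mismatch}, average over $i$, and use~\eqref{eq:hoeffding} with $E_i=\mathbf 1(\tilde y_i'\ne y_i')$.
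\end{proof}

\section{Limitations}

The statement in DLS leaves two points implicit, and Section~\ref{sect:prelim} fixes both. One is the joint law of the labels, discussed in Section~\ref{sect:coupled}. The other is the neighborhood on which $L$ is a Lipschitz constant, for which our proof needs only the segment $[x,x']$. An arbitrarily small neighborhood would not suffice: moving $x$ towards $0$ in Example~\ref{example} would then send $L$ to $0$ and the right-hand side of~\eqref{eq:main} to infinity.

Like the main theorem of DLS, our results concern perturbations generated by the true classifier. We make no claim about their later results on learned classifiers and label calibration.

\end{document}
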